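# Coding the Commands in Controlled Sensing: The Optimal Open-Loop Exponent and the Cost of Commutativity

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the controlled sensing model of Chang, Wang and Bloch, an adversary shifts a deterministic open-loop sequence of commands by i.i.d. elements of a finite group, and the decision maker must name the true hypothesis or raise an alarm. We determine how far their error exponent can be improved by designing the group and the table that converts each command into an action. We assume strictly positive kernels on finite alphabets, and we prescribe a positive rational share of the commands for each action. The supremum over all designs then has a single-letter expression. Groups of order at most $N$ approach it within $O(1/N)$, and abelian groups within $O(N^{-2/3})$. Whenever there are at least three actions, we construct kernels for which neither rate can be improved. In a target search example, coding raises the exponent from zero to its value without an adversary.**

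## I. Introduction

In controlled sensing, a decision maker identifies an unknown hypothesis by choosing the actions under which observations are taken [1], [2]. With a fixed sample size and open-loop actions, the optimal error exponent is a max–min of Chernoff informations [2]. Chang, Wang and Bloch [3] let an adversary shift the commands within a finite group before they reach the actuator. As in keyless authentication [4], the decision maker may respond to an attack by reporting it. They found the optimal exponent for a given group. They also showed that it vanishes whenever a random shift turns the kernel of one hypothesis into that of another. The set of attacks is taken as given in [3], as it is in other work on adversarial hypothesis testing [5], [6].

This set, however, depends on how actions are represented as commands. The link may carry more symbols than there are actions, and a memoryless actuator may look up each received symbol in a table. Every such design is an instance of the model of [3], with the same physical actions and the same number of samples. We ask which exponent the best design attains, and how many commands it needs.

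For strictly positive kernels and a prescribed positive rational share of commands per action, we give a single-letter formula for the supremum. With at least three actions and at most $N$ commands, the worst-case gap to this supremum is of order $1/N$ for general groups and $N^{-2/3}$ for abelian groups. To our knowledge, this optimization has not been studied before.

The closest coding problems concern algebraic manipulation detection (AMD) codes [7] and non-malleable codes [8]. We take from [8] the aim that tampering should either preserve a message or make it unrelated to the original. We take from [7] the use of low-degree polynomials as tags. An AMD decoder can reject a word, whereas our actuator must take some action and has no separate way to report an attack. Moreover, AMD codes in a group of order $N$ have failure probability $\Omega(N^{-1/2})$ [9, Theorem 3.5], and both of our rates are faster than this.

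Our nonabelian code combines cyclotomic classes, a standard source of difference families [9]–[11], with a cancellation in the spirit of complementary sequences [12]. Nonabelian strong external difference families appear in [13]. Commutativity is used to exclude certain exact designs in [9, Theorem 2.2] and [14]. Our lower bound also exploits commutativity, but it is quantitative and covers every command sequence and every decision rule.

Section II fixes notation, and Section III states the model and the results. Sections IV and V contain the constructions and the converses. Section VI works out two examples.

## II. Notation

Logarithms are natural, and $\mathcal P_{\mathcal X}$ denotes the distributions on a finite set $\mathcal X$. For kernels $V,P$ from $\mathcal X$ to $\mathcal Y$ and $Q\in\mathcal P_{\mathcal X}$, let

$$D(V\|P|Q)\triangleq\sum_xQ(x)D\big(V(\cdot|x)\|P(\cdot|x)\big),$$

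$$C(V\|P|Q)\triangleq\max_{\lambda\in[0,1]}-\sum_xQ(x)\log\sum_yV(y|x)^\lambda P(y|x)^{1-\lambda}.$$

For $\nu:\mathcal X\to\mathbb R$, we write $\nu P(y)\triangleq\sum_x\nu(x)P(y|x)$. If $A\sim R$, then $R_f$ is the law of $f(A)$. Groups are written multiplicatively, with identity $1_G$, and additively when they are assumed abelian.

## III. Problem Formulation and Main Results

Let $\Theta$, $\mathcal X$ and $\mathcal Y$ be finite sets of hypotheses, actions and observations, each with at least two elements. Under hypothesis $\theta$, action $x$ produces an observation with law $P^\theta(\cdot|x)$, independently across time. **Throughout, we assume $P^\theta(y|x)>0$ for all $\theta,x,y$.** We set

$$B\triangleq-\log\min_{\theta,x,y}P^\theta(y|x),\qquad C_{\theta\theta'}(Q)\triangleq C(P^\theta\|P^{\theta'}|Q).$$

Without an adversary, the optimal open-loop exponent is $\gamma_0\triangleq\max_Q\min_{\theta\ne\theta'}C_{\theta\theta'}(Q)$ [2].

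**Definition 1** (Command code). *A command code is a pair $(G,f)$, where $G$ is a finite group and $f:G\to\mathcal X$. Its profile is the distribution $\mu(x)\triangleq|f^{-1}(x)|/|G|$.*

For each horizon $n$, a policy specifies a deterministic command sequence $a^n\in G^n$ and a rule $\phi:\mathcal Y^n\to\Theta\cup\{-1\}$, where $-1$ is the alarm. Without an attack, the action at time $t$ is $f(a_t)$. Under attack it is $f(a_tW_t)$, where the $W_t$ are i.i.d. with an unknown law $P_W\in\mathcal P_G$. The code and the policy are public. The two error probabilities are

$$P^n_{E,0}\triangleq\max_\theta\mathbb P_\theta(\phi\ne\theta),\qquad P^n_{E,-1}\triangleq\max_\theta\mathbb P_{\theta,P_W}\big(\phi\notin\{\theta,-1\}\big).$$

**Definition 2** (Achievability). *A policy achieves $\gamma$ if $\liminf_n-\frac1n\log P^n_{E,0}\ge\gamma$ and $P^n_{E,-1}\to0$ for every $P_W$. The supremum of the achievable values is $\gamma(G,f)$.*

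The uncoded setting corresponds to a bijection $f$, whose profile is uniform. For general $f$, [3, Theorem 2] applied to the kernels $P^\theta(\cdot|f(a))$ gives

$$\gamma(G,f)=\max_{R\in\mathcal P_G}\ \min_{\theta\ne\theta'}\ \min\big\{C_{\theta\theta'}(R_f),\ \Delta_{\theta\theta'}(R)\big\},\tag{1}$$

where $R$ is the limiting type of the commands and

$$\Delta_{\theta\theta'}(R)\triangleq\min_{P_W}\sum_aR(a)\,D\Big(\sum_wP_W(w)P^\theta(\cdot|f(aw))\,\Big\|\,P^{\theta'}(\cdot|f(a))\Big).\tag{2}$$

Since [3] uses additive notation, Appendix A verifies that (1) holds without commutativity.

For $\mu\in\mathcal P_{\mathcal X}$ and $p\in[0,1]$, define

$$V^\theta_p(y|x)\triangleq(1-p)P^\theta(y|x)+p\,\mu P^\theta(y),\qquad S_{\theta\theta'}(Q)\triangleq\min_{p\in[0,1]}D(V^\theta_p\|P^{\theta'}|Q),$$

$$\Gamma(\mu)\triangleq\max_{Q\in\mathcal P_{\mathcal X}}\ \min_{\theta\ne\theta'}\ \min\big\{C_{\theta\theta'}(Q),\ S_{\theta\theta'}(Q)\big\}.\tag{3}$$

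Let $\gamma_N(\mu)$ be the largest exponent of a code with profile $\mu$ and $|G|\le N$. Let $\gamma^{\rm ab}_N(\mu)$ be the same quantity restricted to abelian groups.

**Theorem 3.** *Every command code with profile $\mu$ satisfies $\gamma(G,f)\le\Gamma(\mu)$. If $\mu$ is rational and has full support, there is a constant $K$, depending on $\mu$ and the kernels, such that for all large $N$,*

$$\gamma_N(\mu)\ge\Gamma(\mu)-KN^{-1},\tag{4}$$

$$\gamma^{\rm ab}_N(\mu)\ge\Gamma(\mu)-KN^{-2/3}.\tag{5}$$

**Theorem 4.** *Let $|\mathcal X|\ge3$, and let $\mu$ be rational with full support. There are strictly positive kernels with $|\Theta|=|\mathcal Y|=8$, and a constant $c_0>0$, such that every command code with profile $\mu$ satisfies*

$$\gamma(G,f)\le\Gamma(\mu)-c_0|G|^{-1},\tag{6}$$

*and every such code with $G$ abelian satisfies*

$$\gamma(G,f)\le\Gamma(\mu)-c_0|G|^{-2/3}.\tag{7}$$

For these kernels, coming within $\delta$ of $\Gamma(\mu)$ takes $\Theta(\delta^{-1})$ commands in general and $\Theta(\delta^{-3/2})$ commands in an abelian group.

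When the profile may also be chosen, the degradation obstruction of [3, Corollary 3] disappears. The following is proved in Appendix B.

**Corollary 5.** *The supremum of $\gamma(G,f)$ over all command codes is $\max_\mu\Gamma(\mu)$. If the kernels $P^\theta$ are pairwise distinct, some abelian command code has a positive exponent.*

**Remark 1.** *Prescribing the profile excludes the degenerate design in which the actuator takes one favorable action for nearly every command. With the uniform profile, all actions are equally represented, as they are in [3].*

The idea behind the results is as follows. In any group, the adversary can leave a command alone or apply a uniform shift, which makes the action an independent sample of $\mu$. Mixing these two attacks gives $V^\theta_p$. A good code leaves the adversary with almost nothing else, and a group of affine maps accomplishes this with error $O(1/N)$.

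With three or more actions, abelian groups cannot make this error smaller than order $N^{-1/2}$ (Remark 3). They can nevertheless confine the harmful shifts to a subgroup and make those shifts leave a recognizable pattern in the observations. Adding a multiple $\eta$ of this pattern to the test statistic offsets an error of order $\eta$ at a cost of order $\eta^2$. Our abelian code has $\eta\asymp N^{-1/3}$.

## IV. Achievability Proof of Theorem 3

Fix $Q\in\mathcal P_{\mathcal X}$. For each construction, we give a command type $R$ with $R_f=Q$ and bound $\Delta_{\theta\theta'}(R)$ in terms of $S_{\theta\theta'}(Q)$. The Chernoff terms in (1) and (3) then coincide, and the theorem follows by taking $Q$ optimal in (3). We describe $R$ through a random variable $A\sim R$, but the policy remains deterministic.

### A. Reduction to individual shifts

Fix $\theta\ne\theta'$. Write $S=S_{\theta\theta'}(Q)$, and let $V^*=V^\theta_{p^*}$ attain this minimum. Define

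$$h(x,y)\triangleq\log\frac{V^*(y|x)}{P^{\theta'}(y|x)},\qquad F(x,x')\triangleq\sum_yP^\theta(y|x')h(x,y).$$

Both functions are bounded by $B$ in absolute value. As usual for an information projection [15], first-order optimality gives

$$\sum_{x,y}Q(x)\big(V^\theta_p(y|x)-V^*(y|x)\big)h(x,y)\ge0\qquad\text{for all }p\in[0,1].$$

Taking $p=0$ and $p=1$ yields

$$\sum_xQ(x)F(x,x)\ge S,\qquad\sum_{x,x'}Q(x)\mu(x')F(x,x')\ge S.\tag{8}$$

**Lemma 6.** *Let $A\sim R$ and $X=f(A)\sim Q$. Let $g:G\to[-1,1]$ satisfy $\mathbb E[g(A)|X]=0$. Let $\zeta:\mathcal Y\to[-1,1]$, $s(x)\triangleq\sum_yP^\theta(y|x)\zeta(y)$ and $\eta\ge0$. Then*

$$\Delta_{\theta\theta'}(R)\ge\min_{w\in G}M(w)-\frac{\eta^2}2,\qquad M(w)\triangleq\mathbb E\big[F(X,f(Aw))+\eta\,g(A)\,s(f(Aw))\big].$$

*Proof.* For each $a$ in (2), apply the inequality $D(\rho\|\rho')\ge\mathbb E_\rho[t]-\log\mathbb E_{\rho'}[e^t]$ with $t(y)=h(f(a),y)+\eta g(a)\zeta(y)$. The first term averages over $R$ to $\sum_wP_W(w)M(w)$. By Hoeffding's lemma, the subtracted term is

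$$\log\sum_yV^*(y|f(a))e^{\eta g(a)\zeta(y)}\le\eta g(a)\sum_yV^*(y|f(a))\zeta(y)+\frac{\eta^2}2.$$

The first summand on the right averages to zero because $\mathbb E[g(A)|X]=0$. ∎

### B. A nonabelian code: proof of (4)

Choose an integer $L$ such that $L\mu$ is integer valued, and a prime $q\equiv1+L\pmod{L^2}$. Let $\Omega$ be the subgroup of order $L$ in $\mathbb F_q^*$. The map $\pi(b)\triangleq b^{(q-1)/L}$ is a homomorphism from $\mathbb F_q^*$ to $\Omega$. It is the identity on $\Omega$, since $(q-1)/L\equiv1\pmod L$. Hence $\mathbb F_q^*$ is the direct product of $\Omega$ and $\ker\pi$.

Choose $\xi:\Omega\to\mathcal X$ with $|\xi^{-1}(x)|=L\mu(x)$. Let $G=\mathbb F_q\rtimes\Omega$, with

$$(b,\omega)(t,\omega')=(b+\omega t,\ \omega\omega'),\qquad f(b,\omega)\triangleq\begin{cases}\xi(\pi(b)),&b\ne0,\\ \xi(\omega),&b=0.\end{cases}$$

Each element of $\Omega$ occurs as the argument of $\xi$ exactly $q$ times, so the profile is $\mu$.

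To define $A=(b,\omega)$, draw $X\sim Q$, then $c$ uniformly from $\xi^{-1}(X)$, then $b$ uniformly from $\pi^{-1}(c)$. Draw $\omega$ uniformly from $\Omega$, independently of these. Then $f(A)=X$.

Consider a shift $w=(t,\omega')$. If $t=0$, then $f(Aw)=X$.

If $t\ne0$, the direct product decomposition shows that $z\triangleq\omega t/b$ is uniform on $\mathbb F_q^*$ given $c$. Since $b+\omega t=b(1+z)$,

$$f(Aw)=\xi\big(c\,\pi(1+z)\big)\qquad\text{whenever }z\ne-1.$$

For these $z$, the element $1+z$ runs once through $\mathbb F_q^*\setminus\{1\}$. Replacing $f(Aw)$ by $\xi(c)$ on the event $\{z=-1\}$ therefore produces a variable that has law $\mu$ and is independent of $X$. That event has probability $1/(q-1)$.

Lemma 6 with $\eta=0$, together with (8), gives

$$\Delta_{\theta\theta'}(R)\ge S_{\theta\theta'}(Q)-\frac{2B}{q-1}.\tag{9}$$

We have $|G|=Lq$. By the prime number theorem for arithmetic progressions, an admissible $q$ exists in $[N/(2L),N/L]$ for all large $N$. This proves (4). The code depends only on $\mu$, $L$ and $q$, so one table serves every family of kernels.

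### C. An abelian code: proof of (5)

Choose $\nu:\mathcal X\to\mathbb Q$ such that $\sum_x\nu(x)=0$, $|\nu(x)|\le\mu(x)$ for all $x$, and $\nu P^\theta\ne0$ for every $\theta$ whose kernel depends on $x$. This is possible because $\mu$ has full support and the last condition excludes only finitely many proper subspaces of the zero-sum vectors.

Choose $L$ such that $L\mu$ and $L\nu$ are integer valued. For $k\in\{-1,0,1\}$, choose a map $\xi_k:\mathbb Z_L\to\mathcal X$ that sends the uniform distribution to $\mu+k\nu$.

Let $q>L$ be an odd prime, and let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. Then

$$\sum_u\chi(u)=0,\qquad\sum_u\chi(u)\chi(u+u_0)=\begin{cases}q-1,&u_0=0,\\-1,&u_0\ne0.\end{cases}\tag{10}$$

The last case follows by writing the summand as $\chi(1+u_0/u)$ for $u\ne0$. Fix a nonsquare $d\in\mathbb F_q$, so that $r(u)\triangleq u^2-d$ never vanishes. Identify the set $\mathbb Z_L$ with $I\triangleq\{0,\dots,L-1\}\subset\mathbb F_q$.

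Let $G=\mathbb F_q^3\times\mathbb Z_L$. For $a=(u,v,z,j)$, define

$$c(a)\triangleq\frac{z-uv}{r(u)},\qquad f(a)\triangleq\begin{cases}\xi_0(c(a)),&c(a)\in I,\\ \xi_{\chi(u)}(j),&c(a)\notin I.\end{cases}$$

If $u$ is fixed and $(c(a),j)$ is uniform on $\mathbb F_q\times\mathbb Z_L$, then $f(a)$ has law

$$\mu+(1-L/q)\,\chi(u)\,\nu.\tag{11}$$

Averaging over $u$ shows that the profile is $\mu$.

To define $A$, draw $X\sim Q$ and then $c$ uniformly from $\xi_0^{-1}(X)\subset I$. Draw $(u,v,j)$ uniformly and independently of $(X,c)$. Set

$$A=(u,\ v,\ uv+c\,r(u),\ j).$$

Then $c(A)=c$ and $f(A)=X$.

Fix $\theta\ne\theta'$. If $P^\theta$ does not depend on $x$, then $\Delta_{\theta\theta'}(R)=S$. Otherwise, let $\tau\triangleq\|\nu P^\theta\|_1\in(0,1]$ and apply Lemma 6 with

$$g(a)=\chi(u),\qquad\zeta=\operatorname{sign}(\nu P^\theta),\qquad\eta=\frac{4LB}{\tau q}.$$

Here $\mathbb E[g(A)|X]=0$ and $\sum_x\nu(x)s(x)=\tau$. For a shift $w=(u_0,v_0,z_0,j_0)$,

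$$c(A+w)=\frac{c\,r(u)+z_0-u_0v-(u+u_0)v_0}{r(u+u_0)}.\tag{12}$$

We bound $M(w)$ in three cases.

*Case 1: $u_0=v_0=z_0=0$.* Then $f(A+w)=X$, and $M(w)\ge S$ by (8).

*Case 2: $u_0\ne0$.* Given $(c,u)$, expression (12) is a nonconstant affine function of $v$. Thus $(c(A+w),j+j_0)$ is conditionally uniform. By (11), the law of $f(A+w)$ given $(X,u)$ is $\mu+(1-L/q)\chi(u+u_0)\nu$. From (8) and (10),

$$M(w)\ge S-\frac{\eta\tau}q\Big(1-\frac Lq\Big)\ge S-\frac\eta q.$$

*Case 3: $u_0=0$ and $(v_0,z_0)\ne(0,0)$.* For $c'\in I$, the equality $c(A+w)=c'$ is equivalent to

$$(c'-c)\,r(u)+v_0u-z_0=0.$$

The left side is a nonzero polynomial in $u$ of degree at most two. Hence $\mathbb P(c(A+w)\in I)\le2L/q$.

Outside this event, $f(A+w)$ equals $X'\triangleq\xi_{\chi(u)}(j+j_0)$, whose law given $(X,u)$ is $\mu+\chi(u)\nu$. By (8) and (10),

$$\mathbb E\big[F(X,X')+\eta\chi(u)s(X')\big]\ge S+\eta\tau(1-1/q).$$

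The integrand is bounded by $B+\eta$ in absolute value. Since $\eta\tau=4LB/q$,

$$M(w)\ge S+\eta\tau\Big(1-\frac1q\Big)-\frac{4L(B+\eta)}q=S-\frac{(\tau+4L)\eta}q.$$

Combining the three cases, we obtain

$$\Delta_{\theta\theta'}(R)\ge S_{\theta\theta'}(Q)-\frac{5L\eta}q-\frac{\eta^2}2=S_{\theta\theta'}(Q)-O(q^{-2}).\tag{13}$$

The code and the type $R$ are the same for all pairs $(\theta,\theta')$. Since $|G|=Lq^3$, Bertrand's postulate provides a prime $q$ of order $N^{1/3}$ with $|G|\le N$. This proves (5). ∎

**Remark 2.** *The assumption $|\mathcal X|\ge3$ cannot be dropped from (7). Let $\mathcal X=\{\pm1\}$ with $\mu$ uniform. On $G=\mathbb F_q\times\mathbb Z_2$, set $f(u,j)=\chi(u)$ for $u\ne0$ and $f(0,j)=(-1)^j$, and draw $A$ uniformly from $f^{-1}(X)$. The channel from $X$ to $f(A+w)$ is binary symmetric, with correlation $|G|^{-1}\sum_af(a)f(a+w)\ge-1/q$ by (10). Lemma 6 and (8) then bound the gap by $2B/q=O(1/|G|)$.*

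## V. Converse Proofs of Theorems 3 and 4

### A. The bound $\gamma(G,f)\le\Gamma(\mu)$

Let $W$ equal $1_G$ with probability $1-p$, and let it be uniform on $G$ otherwise. The corrupted kernel at command $a$ is then $V^\theta_p(\cdot|f(a))$. Therefore $\Delta_{\theta\theta'}(R)\le S_{\theta\theta'}(R_f)$ for every $R$. Comparing (1) with (3) completes the proof of Theorem 3. ∎

### B. The kernels of Theorem 4

Call three of the actions $1,2,3$. For $j\in\{1,2\}$, let

$$s_j(x)\triangleq\tfrac12\big(\mu(3)\mathbb 1(x=j)-\mu(j)\mathbb 1(x=3)\big).$$

Then $\sum_x\mu(x)s_j(x)=0$ and $|s_j|\le1/2$. Define the signs

$$\sigma_{11}=\sigma_{12}=\sigma_{22}=1,\qquad\sigma_{21}=-1.$$

For all $i,j\in\{1,2\}$ we have $\sigma_{ij}s_j(i)\ge0$, because $s_j(i)=0$ when $i\ne j$.

There are two hypotheses, $\theta_{ij}$ and $\theta'_{ij}$, for each $(i,j)\in\{1,2\}^2$. The observation is a pair $(T,Z)\in\{1,2\}^2\times\{\pm1\}$, whose components are independent given the hypothesis and the action. Under both $\theta_{ij}$ and $\theta'_{ij}$, and for every action, $T$ equals $(i,j)$ with probability $1/2$ and each other value with probability $1/6$. The law of $Z$ is specified by

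$$\mathbb E_{\theta_{ij}}[Z|x]=\sigma_{ij}s_j(x),\qquad\mathbb E_{\theta'_{ij}}[Z|x]=-\tanh(\epsilon)\,\mathbb 1(x=i),$$

where $\epsilon>0$ is chosen below. Put $\ell\triangleq\log\cosh\epsilon$.

Let $\psi(m)$ be the divergence of the law on $\{\pm1\}$ with mean $m$ from the uniform law. The $\chi^2$ bound gives $0\le\psi(m)\le m^2$. The divergence of the law with mean $m$ from the law of $Z$ under $\theta'_{ij}$ and action $x$ is

$$\psi(m)+\mathbb 1(x=i)(\epsilon m+\ell).\tag{14}$$

Let $Q_0$ be uniform on $\{1,2\}$. Under $V_p^{\theta_{ij}}$, the mean of $Z$ at action $i$ is $(1-p)\sigma_{ij}s_j(i)\ge0$. Thus (14) gives $S_{\theta_{ij}\theta'_{ij}}(Q_0)\ge\ell/2$.

Every other term of (3) at $Q_0$ is continuous in $\epsilon$ and positive at $\epsilon=0$. Indeed, hypotheses with different indices have different laws of $T$. For equal indices and $\epsilon=0$, the variable $Z$ is unbiased under $\theta'_{ij}$ for all actions, but biased under $\theta_{ij}$ for action $j$. This makes both the Chernoff term and $S_{\theta'_{ij}\theta_{ij}}(Q_0)$ positive.

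Since $\ell\to0$ as $\epsilon\to0$, we may fix $\epsilon>0$ such that

$$\Gamma(\mu)\ge\ell/2.\tag{15}$$

### C. Consequences of a small gap: proof of (6)

Fix any code $(G,f)$ with profile $\mu$. Let $N=|G|$, let $R$ attain the maximum in (1), and put

$$Q\triangleq R_f,\qquad\delta\triangleq\ell/2-\gamma(G,f).$$

By (15), it suffices to bound $\delta$ from below. For functions on $G$, write $\langle g,g'\rangle\triangleq\sum_aR(a)g(a)g'(a)$ and $\|g\|^2\triangleq\langle g,g\rangle$. Let $\mathbf 1_i(a)\triangleq\mathbb 1(f(a)=i)$.

Under $\theta_{ij}$ and an attack $P_W$, let $m(a)$ be the mean of $Z$ at command $a$. As $P_W$ varies, $m$ ranges over

$$\mathcal M_{ij}\triangleq\operatorname{conv}\big\{a\mapsto\sigma_{ij}s_j(f(aw)):w\in G\big\}.$$

The uniform attack shows that $0\in\mathcal M_{ij}$. By (1) and (14),

$$\ell/2-\delta\le\|m\|^2+\epsilon\langle\mathbf 1_i,m\rangle+Q(i)\ell\qquad\text{for all }m\in\mathcal M_{ij}.\tag{16}$$

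Taking $m=0$ for $i=1,2$ and using $Q(1)+Q(2)\le1$, we find

$$\delta\ge0,\qquad|Q(i)-1/2|\le\delta/\ell.\tag{17}$$

Substituting into (16) shows that $\Phi(m)\triangleq\|m\|^2+\epsilon\langle\mathbf 1_i,m\rangle\ge-2\delta$ on $\mathcal M_{ij}$.

Let $m_{ij}$ minimize $\Phi$ over this compact convex set. First-order optimality gives, for every $m\in\mathcal M_{ij}$,

$$\langle2m_{ij}+\epsilon\mathbf 1_i,\ m\rangle\ \ge\ \|m_{ij}\|^2+\Phi(m_{ij})\ \ge\ \|m_{ij}\|^2-2\delta.\tag{18}$$

In particular, $m=0$ yields $\|m_{ij}\|^2\le2\delta$. Define

$$g_{ij}\triangleq\mathbf 1_i+\frac2\epsilon m_{ij},\qquad\alpha\triangleq\frac{2\delta}\epsilon,\qquad\beta\triangleq\frac{2\sqrt{2\delta}}\epsilon.$$

For any $g:G\to\mathbb R$, let

$$H_j[g](w)\triangleq\sum_aR(a)\,g(a)\,s_j(f(aw)).$$

Since $s_j$ has mean zero under $\mu$ and $|s_j|\le1/2$,

$$\sum_wH_j[g](w)=0,\qquad|H_j[g](w)|\le\|g\|/2.\tag{19}$$

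The bound on $\|m_{ij}\|$, and (18) applied to the generators of $\mathcal M_{ij}$, now read

$$\|g_{ij}-\mathbf 1_i\|\le\beta,\qquad\sigma_{ij}H_j[g_{ij}](w)\ge-\alpha\quad\text{for all }w\in G.\tag{20}$$

At the identity, $H_i[\mathbf 1_i](1_G)=Q(i)\mu(3)/2$. By (17), (19) and (20), there is $\delta_0\in(0,1]$, depending only on $\mu$ and $\epsilon$, such that $\delta\le\delta_0$ implies

$$H_i[g_{ii}](1_G)\ge h_0\triangleq\mu(3)/8,\qquad i=1,2.\tag{21}$$

If $\delta>\delta_0$, both (6) and (7) hold for any $c_0\le\delta_0$. We therefore assume $\delta\le\delta_0$ from now on.

Summing $H_1[g_{11}]$ over $G$ and using (19)–(21) gives $0\ge h_0-N\alpha$. Hence $\delta\ge\epsilon h_0/(2N)$, which proves (6).

### D. The effect of commutativity: proof of (7)

Let $G$ be abelian, and consider the bilinear form

$$\begin{aligned}J(g,g')&\triangleq\sum_wH_1[g](w)\,H_2[g'](-w)\\&=\sum_{a,b}R(a)R(b)\,g(a)g'(b)\sum_ws_1(f(a+w))\,s_2(f(b-w)).\end{aligned}$$

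The inner sum depends only on $a+b$. Consequently, **$J$ is symmetric.** We estimate $J(g_{11},g_{22})$ in two ways.

First, both factors in the definition of $J$ sum to zero, so

$$J(g_{11},g_{22})=\sum_w\big(H_1[g_{11}](w)+\alpha\big)\big(H_2[g_{22}](-w)+\alpha\big)-N\alpha^2.$$

Every summand is nonnegative by (20). Keeping only $w=0$ and using (21),

$$J(g_{11},g_{22})\ge h_0^2-N\alpha^2.\tag{22}$$

For the upper bound, observe that if $H_1[g]\le t$ and $H_2[g']\ge-\alpha$ everywhere, then (19) gives

$$J(g,g')=\sum_wH_1[g](w)\big(H_2[g'](-w)+\alpha\big)\le tN\alpha.\tag{23}$$

By bilinearity and symmetry,

$$J(g_{11},g_{22})=J(g_{11}-g_{12},\ g_{22})+J(g_{22},\ g_{12}).$$

We apply (23) to each term, using (19) and (20).

- In the first term, $\|g_{11}-g_{12}\|\le2\beta$, so $H_1[g_{11}-g_{12}]\le\beta$. Also $H_2[g_{22}]\ge-\alpha$. The term is at most $\beta N\alpha$.
- In the second term, $\sigma_{21}=-1$ gives $H_1[g_{21}]\le\alpha$. Since $\|g_{22}-g_{21}\|\le2\beta$, it follows that $H_1[g_{22}]\le\alpha+\beta$. Also $H_2[g_{12}]\ge-\alpha$. The term is at most $(\alpha+\beta)N\alpha$.

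Together with (22), these bounds yield

$$h_0^2\le2N\alpha(\alpha+\beta).\tag{24}$$

Since $\delta\le1$, we have $\alpha\le\beta$, and so

$$h_0^2\le4N\alpha\beta=\frac{16\sqrt2}{\epsilon^2}\,N\delta^{3/2}.$$

This proves (7) and completes the proof of Theorem 4. ∎

**Remark 3.** *The correction term in Section IV-C is essential to that approach. Suppose an abelian code admits laws $R_i$ on $f^{-1}(i)$, $i=1,2$, with the following property: for $A\sim R_i$ and every $w$, the law of $f(A+w)$ is within total variation $\alpha$ of a mixture of $\mu$ and the point mass at $i$. Then (20) and (21) hold with $R=(R_1+R_2)/2$, $g_{ij}=\mathbf 1_i$ and $\beta=0$. Inequality (24) gives $\alpha\ge h_0/\sqrt{2N}$. Thus the exponent in (5) converges faster than any abelian code can approach the ideal attack model in total variation.*

## VI. Numerical Examples

Our first example is the search for a target among $k\ge3$ locations. Let $\Theta=\mathcal X=\{1,\dots,k\}$, $\mathcal Y=\{0,1\}$ and $0<\rho<1/2$. Set $P^\theta(1|x)=1-\rho$ if $x=\theta$, and $P^\theta(1|x)=\rho$ otherwise.

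Put $b\triangleq-\log\big(2\sqrt{\rho(1-\rho)}\big)$. Then $C_{\theta\theta'}(Q)\le(Q(\theta)+Q(\theta'))b$, with equality for uniform $Q$. Hence $\gamma_0=2b/k$. Without coding, the exponent is zero for *every* group law on $\mathcal X$, because the constant shift $w=(\theta')^{-1}\theta$ turns $P^\theta$ into $P^{\theta'}$.

Now take $\mu$ and $Q$ uniform, and write $v_x=V^\theta_p(1|x)$. Let $D_2$ denote binary divergence, so that $D_2(1/2\|\rho)=D_2(1/2\|1-\rho)=b$. Bounding each divergence by its tangent at $1/2$ gives

$$k\,D(V^\theta_p\|P^{\theta'}|Q)\ge D_2(v_\theta\|\rho)+D_2(v_{\theta'}\|1-\rho)\ge2b+(v_\theta-v_{\theta'})\log\frac{1-\rho}\rho.$$

If $p<1$, then $v_\theta>v_{\theta'}$. If $p=1$, then $v_\theta=v_{\theta'}=\rho+(1-2\rho)/k<1/2$, and the tangent bound is strict. Thus $S_{\theta\theta'}(Q)>2b/k$.

By (9) and (13), both constructions attain *exactly* $\gamma_0$ once $q$ is large enough. For $k=3$ and $\rho=0.1$, a finite code with uniform profile therefore raises the exponent from $0$ to $-\frac23\log0.6\approx0.341$ nats per sample.

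Our second example is Table III of [3], reproduced in Table I. Its uncoded exponent is zero.

**TABLE I.** Values of $P^\theta(0|x)$ and of $\mu P^\theta(0)$ for $\mu=(3/4,1/4)$.

| $\theta$ | $x=0$ | $x=1$ | $\mu P^\theta(0)$ |
|---|---|---|---|
| 0 | 0.9 | 0.3 | 0.75 |
| 1 | 0.8 | 0.2 | 0.65 |
| 2 | 0.7 | 0.3 | 0.60 |

For the uniform profile, $V^1_{1/3}=P^2$. By Theorem 3, every code with that profile has exponent zero, however large its group. For $\mu=(3/4,1/4)$, the entries of the last column are distinct. By Appendix B, sufficiently large codes from Section IV with this profile have a positive exponent.

## VII. Conclusion

For strictly positive kernels, deterministic open-loop policies and i.i.d. shifts, we have identified the largest exponent that memoryless coding of the commands can approach. For a prescribed rational profile with full support on at least three actions, the worst-case convergence rate is $N^{-1}$ over all groups and $N^{-2/3}$ over abelian groups. Particular kernels can do better, as the search example shows. It remains open to characterize the kernels for which a finite code attains $\Gamma(\mu)$, and to find the abelian rate for two actions with a nonuniform profile.

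## Appendix A: Proof of (1)

The formula is due to [3]. The following standard argument applies to any finite group. Write $P^\theta_f(\cdot|a)\triangleq P^\theta(\cdot|f(a))$, and let $E(R)$ be the objective in (1). It is continuous because the kernels are positive.

*Achievability.* The rule $\phi\equiv-1$ achieves exponent zero, so suppose $0<\Lambda<E(R)$. Choose command sequences with types $R_n\to R$, and let $\hat V$ be the conditional type of $y^n$ given $a^n$. Output $\theta$ if it is the only hypothesis with $D(\hat V\|P_f^\theta|R_n)\le\Lambda$, and output $-1$ otherwise.

For distributions $v,\rho,\rho'$ and $\lambda\in[0,1]$,

$$\lambda D(v\|\rho)+(1-\lambda)D(v\|\rho')\ge-\log\sum_y\rho(y)^\lambda\rho'(y)^{1-\lambda}.$$

For large $n$, all Chernoff terms at $R_n$ exceed $\Lambda$, so at most one hypothesis passes the threshold. The method of types then gives $P^n_{E,0}\le(n+1)^{|G||\mathcal Y|}e^{-n\Lambda}$.

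Under $\theta$ and any attack, the law of large numbers shows that $D(\hat V\|P_f^{\theta'}|R_n)$ converges in probability for each $\theta'\ne\theta$. Its limit is at least $\Delta_{\theta\theta'}(R)>\Lambda$. Hence $P^n_{E,-1}\to0$.

*Converse.* Let a policy achieve $\gamma$, and pass to a subsequence along which its command types converge to some $R$. Let $V$ be a positive kernel from $G$ to $\mathcal Y$. Suppose that, when the observations are generated by $V$, the event $\{\phi\ne\theta'\}$ has probability at least $1/2$ for infinitely many $n$.

For any $t>0$, Chebyshev's inequality shows that the log-likelihood ratio of $V$ to $P_f^{\theta'}$ is at most $n(D(V\|P_f^{\theta'}|R)+t)$ with $V$-probability tending to one. A change of measure gives

$$P^n_{E,0}\ge\tfrac14e^{-n(D(V\|P_f^{\theta'}|R)+t)}$$

for infinitely many $n$. Therefore $\gamma\le D(V\|P_f^{\theta'}|R)$.

Every corrupted kernel of a hypothesis $\theta\ne\theta'$ satisfies the supposition, so $\gamma\le\Delta_{\theta\theta'}(R)$.

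Next take $V\propto(P_f^\theta)^\lambda(P_f^{\theta'})^{1-\lambda}$, where $\lambda\in(0,1)$ attains $C_{\theta\theta'}(R_f)$. An interior maximizer exists because the objective is concave and vanishes at both endpoints. Stationarity gives

$$D(V\|P_f^\theta|R)=D(V\|P_f^{\theta'}|R)=C_{\theta\theta'}(R_f).$$

One of the events $\{\phi\ne\theta\}$ and $\{\phi\ne\theta'\}$ has $V$-probability at least $1/2$ infinitely often. Hence $\gamma\le C_{\theta\theta'}(R_f)$, and so $\gamma\le E(R)$. ∎

## Appendix B: Proof of Corollary 5

Positivity of the kernels makes $\Gamma$ continuous on $\mathcal P_{\mathcal X}$. Rational profiles with full support are dense, so the first statement follows from Theorem 3.

Suppose the kernels are pairwise distinct. Each equation $\mu P^\theta=\mu P^{\theta'}$ then confines $\mu$ to a proper affine subset of $\mathcal P_{\mathcal X}$. Choose a rational $\mu$ with full support outside these subsets, and take $Q=\mu$. Every $C_{\theta\theta'}(\mu)$ is positive. Since $\mu V_p^\theta=\mu P^\theta$ for all $p$, convexity of the divergence gives

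$$S_{\theta\theta'}(\mu)\ge D(\mu P^\theta\|\mu P^{\theta'})>0.$$

Thus $\Gamma(\mu)>0$, and (5) provides an abelian code with a positive exponent. ∎

## References

[1] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, no. 3, pp. 755–770, 1959.

[2] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, no. 10, pp. 2451–2464, 2013.

[3] M.-C. Chang, S.-Y. Wang, and M. R. Bloch, "Controlled sensing with corrupted commands."

[4] O. Kosut and J. Kliewer, "Authentication capacity of adversarial channels," in *Proc. IEEE Inf. Theory Workshop*, 2018.

[5] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, no. 8, pp. 5037–5054, 2020.

[6] E. Modak, N. Sangwan, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Hypothesis testing for adversarial channels: Chernoff-Stein exponents," arXiv:2304.14166.

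[7] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," in *Proc. EUROCRYPT*, 2008.

[8] S. Dziembowski, K. Pietrzak, and D. Wichs, "Non-malleable codes," *J. ACM*, vol. 65, no. 4, 2018.

[9] M. B. Paterson and D. R. Stinson, "Combinatorial characterizations of algebraic manipulation detection codes involving generalized difference families," *Discrete Math.*, vol. 339, no. 12, pp. 2891–2906, 2016. Theorem numbers refer to arXiv:1506.02711.

[10] S. Veitch and D. R. Stinson, "Unconditionally secure non-malleable secret sharing and circular external difference families," arXiv:2305.09405.

[11] M. Shao and M. Mishima, "Cyclotomy, external difference families, and algebraic manipulation detection codes," arXiv:2607.22960.

[12] C.-C. Tseng and C. L. Liu, "Complementary sets of sequences," *IEEE Trans. Inf. Theory*, vol. 18, no. 5, pp. 644–652, 1972.

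[13] S. Huczynska, C. Jefferson, and S. Nepšinská, "Strong external difference families in abelian and non-abelian groups," arXiv:1908.03533.

[14] W. J. Martin and D. R. Stinson, "Some nonexistence results for strong external difference families using character theory," *Bull. Inst. Combin. Appl.*, vol. 80, pp. 79–92, 2017.

[15] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, no. 1, pp. 146–158, 1975.
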